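# How Many Hidden Units Can a Bayesian Neural Network Be Allowed in Finite Population Estimation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang and Kuk (2004) estimate a finite population mean with a neural network whose prior gives weight $\lambda^m/m!$ to each structure with $m$ connections. The user sets an upper bound $M$ on the number of hidden units. We ask how large this bound may be. The prior turns out to switch on a number of units of order $M^{1/3}$, almost all with a single input, so that its rescaled wide limit is an additive Gaussian process. We then let $M\ge n$ grow with the sample size $n$, with $\log M/\sqrt{n\log n}\to\theta<\infty$. We assume normal errors of known variance, uniform auxiliary variables, a limiting sampling fraction in $(0,1)$, and a regression function built from a linear part and units with at most two incoming connections. There are two sharp thresholds. For $\theta<3\sqrt2\,\pi$, the estimator is asymptotically normal with the usual regression variance. For $\theta>3\sqrt2\,\pi$, its error is $n^{(\theta/6\pi)^2-1+o_p(1)}$, and hence diverges for $\theta>6\pi$. The fit to the sampled elements remains consistent throughout.

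**KEY WORDS:** Bayesian model averaging; Finite population; Infinite width; Overfitting; Runge phenomenon; Sparse prior.

## 1. INTRODUCTION

Model-based estimation of the mean $\bar Y$ of a population of $N$ elements starts from a regression

$$y_t=g_0(x_t)+\epsilon_t,\qquad t=1,\dots,N. \tag{1}$$

Every $x_t\in\mathbb R^p$ is known, and $y_t$ is observed for the sampled elements $t\le n$. A fitted function $\hat g$ yields the estimator

$$N^{-1}\Big\{\sum_{t\le n}y_t+\sum_{t>n}\hat g(x_t)\Big\}. \tag{2}$$

Liang and Kuk (2004) take $\hat g$ to be the posterior mean of a network in which each connection can be switched off. They argue that the resulting sparsity guards against overfitting and makes the maximum number $M$ of hidden units relatively unimportant. Their experiments, with $M\le10$, support this, although the fitted networks grow slowly with $M$. Does the bound matter at all, and if so, when does it start to matter?

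Wide Bayesian networks have mostly been studied under priors that compensate for the width. Neal (1996) scales the weights and obtains a Gaussian process, and Hron *et al.* (2020) prove convergence of the posterior for fixed data. Lee *et al.* (2023) obtain mixtures of Gaussian processes for a class of priors that includes inclusion probabilities of order $1/M$. For growing samples, Polson and Ročková (2018), Sun, Song and Liang (2022), and Nguyen, Westerhout and Arbel (2026) give sufficient conditions for posterior contraction. These results do not locate a width at which estimation breaks down.

The mechanism behind our answer comes from approximation theory. A polynomial of degree $d$ that is bounded at $n$ equally spaced points can reach size $\exp(cd^2/n)$ near the ends of the interval (Coppersmith and Rivlin 1992). Rakhmanov (1996, 2007) describes this Runge phenomenon through a constrained equilibrium measure. Platte, Trefethen and Kuijlaars (2011) show that it affects every exponentially accurate method of approximating analytic functions from such points.

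In this article, we show that the same phenomenon governs the network posterior, and we determine its strength exactly. The points are now random, the functions are mixtures of hyperbolic tangents, and the structure and all weights are learned from the data. Under the assumptions of section 4.1, the usual confidence interval breaks down at $\log M\sim3\sqrt2\,\pi\sqrt{n\log n}$, and consistency at $\log M\sim6\pi\sqrt{n\log n}$. We know of no earlier consistency threshold, with its constant, for the width of a Bayesian neural network.

Section 2 defines the model. Section 3 lets $M$ grow for a fixed sample, and section 4 lets $M$ and $n$ grow together. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. THE NETWORK MODEL AND ITS ESTIMATOR

### 2.1 The Prior

Write $x_i$ for the $i$th coordinate of a generic point $x$, and put $x_0=1$. The network is

$$g(x)=\sum_{i\in I}\alpha_ix_i+\sum_{j=1}^M\beta_j\tanh\Big(\sum_{i\in S_j}\gamma_{ji}x_i\Big),\qquad I,S_j\subset\{0,\dots,p\}. \tag{3}$$

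The set $I$ lists the direct connections. Unit $j$ is active if $S_j\neq\emptyset$, and $|S_j|$ is its fan-in. Let $H_r$ be the number of units with fan-in $r$, and let $H=\sum_{r\ge1}H_r$. The number of effective connections is $m=|I|+\sum_{r\ge1}(r+1)H_r$. A structure has prior probability proportional to

$$\omega^H\lambda^m/m!,\qquad m\ge3. \tag{4}$$

The constant $\omega$ covers both ways of counting structures in Liang and Kuk (2004). It equals 1 if indicator vectors with the same effective connections are identified, and $1/(2^{p+1}+1)$ otherwise.

Given the structure, the weights are independent centred normal variables with variances $\sigma_\alpha^2$, $\sigma_\beta^2$ and $\sigma_\gamma^2$. We call the $\alpha_i$ and $\beta_j$ outer weights, and the $\gamma_{ji}$ inner weights. The variances, $\lambda$ and $p$ are fixed. The prior is denoted by $\Pi$.

### 2.2 The Estimator

We use normal errors, which is the case $\nu=\infty$ of Liang and Kuk (2004), and hold their variance $\sigma^2$ fixed. Let $\hat g$ be the exact posterior mean of $g$, and let $\bar y_{\rm BNN}$ be the estimator (2). The mean squared error formula of Liang and Kuk (2004, equation 23) then gives the interval

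$$\bar y_{\rm BNN}\pm1.96\,\sigma\sqrt{(1-f)/n},\qquad f=n/N. \tag{5}$$

## 3. FIRST LIMIT: A FIXED SAMPLE

With $\gamma\sim N(0,\sigma_\gamma^2)$, define

$$k=\Big\{\frac{\omega(p+1)\lambda^2M}{4}\Big\}^{1/3},\qquad K(x,x')=\frac{\sigma_\beta^2}{p+1}\sum_{i=0}^pE\tanh(\gamma x_i)\tanh(\gamma x_i').$$

**Theorem 3.1** *Let $M\to\infty$.*

(a) *Under $\Pi$, the variables $(H_1-k)/\sqrt{k/3}$ and $H_2$ converge jointly to independent $N(0,1)$ and Poisson$(\lambda p/4)$ variables. With probability tending to one, there is no direct connection and no unit with fan-in three or more.*

(b) *Under $\Pi$, the finite dimensional distributions of $g/\sqrt k$ converge to those of the centred Gaussian process with covariance $K$.*

(c) *Fix a sample in which $|x_{11}|,\dots,|x_{n1}|$ are distinct and nonzero. Then $\hat g$ converges pointwise to the unique function $\sum_{t\le n}c_tK(\cdot,x_t)$ that interpolates the data.*

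Thus (4) does not give $m$ a Poisson distribution, because many structures share the same $m$. Raising $M$ also makes the typical unit simpler. In the limit, the fitted function has no interactions, and it reproduces the noise exactly.

## 4. SECOND LIMIT: A GROWING SAMPLE

### 4.1 The Population

Let the $x_t$ be independent and uniform on $[-1,1]^p$. Let the $\epsilon_t$ be independent $N(0,\sigma^2)$ variables, independent of the $x_t$. A simple random sample may then be labelled $1,\dots,n$. Probabilities refer to this model. We assume that $f$ has a limit in $(0,1)$ and that

$$M\ge n,\qquad \frac{\log M}{\sqrt{n\log n}}\to\theta\in[0,\infty).$$

Put $\kappa=(\theta/6\pi)^2$. For the upper bounds, we also assume

$$g_0(x)=\sum_{i=0}^pc_ix_i+\int\tanh\Big(\sum_{i=0}^p\gamma_ix_i\Big)\,dQ(\gamma), \tag{6}$$

where $Q$ is a finite signed measure on a compact set of vectors with at most two nonzero coordinates. This includes the linear model. When $p=1$, it includes every network (3).

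### 4.2 The Two Thresholds

**Theorem 4.1** *In the setting of section 4.1, the following hold for every $\delta>0$.*

(a) *If $\theta>0$ and $g_0$ is any bounded measurable function, then $|\bar y_{\rm BNN}-\bar Y|\ge n^{\kappa-1-\delta}$ with probability tending to one.*

(b) *If (6) holds, then there are standard normal variables $Z_n$ such that*

$$\bar y_{\rm BNN}-\bar Y=\sigma\sqrt{(1-f)/n}\,Z_n+O_p\big(n^{\kappa-1+\delta}+n^{-0.55+\delta}\big).$$

(c) *If (6) holds, then $n^{-1}\sum_{t\le n}\{\hat g(x_t)-g_0(x_t)\}^2\to0$ in probability.*

Parts (a) and (b) immediately give the following result.

**Corollary 4.2** *Assume the setting of section 4.1, including (6).*

(a) *If $\theta<3\sqrt2\,\pi$, then $\bar y_{\rm BNN}-\bar Y$ is asymptotically $N\{0,(1-f)\sigma^2/n\}$, and the coverage of (5) tends to 95%.*

(b) *If $\theta>3\sqrt2\,\pi$, then $\log|\bar y_{\rm BNN}-\bar Y|/\log n\to\kappa-1$ in probability, and the coverage tends to zero.*

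(c) *In probability, $|\bar y_{\rm BNN}-\bar Y|$ tends to zero if $\theta<6\pi$ and to infinity if $\theta>6\pi$.*

The thresholds do not depend on $\lambda$, $p$, the sampling fraction or any of the variances.

### 4.3 Origin of the Constant

The following informal calculation is a guide to the proof. The single-input units form a process of amplitude $e^a$, where $a\sim(\log M)/6$. The poles of $\tanh$ lie on the imaginary axis, so this process can imitate odd analytic functions of size $e^a$ in the right half-plane.

Consider such a function that is of order one except within $R/n$ of the ends of $[-1,1]$. Its logarithm can rise to $b\sqrt R$ at the ends, where $b^2=8a^2/(\pi^2n)$. Keeping it small at the roughly $R$ sampled points in that range costs $2R$. The best choice of $R$ leaves

$$b^2/8\sim(\log M)^2/(36\pi^2n)\sim\kappa\log n.$$

Noise is therefore amplified by a factor $n^\kappa$ at a few unsampled elements, each of which has weight $1/N$ in (2).

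## 5. DISCUSSION

The prior (4) does not control the size of the network, yet in our setting the estimator tolerates far larger values of $M$ than could be used in practice. This supports the insensitivity observed by Liang and Kuk (2004), although sparsity does not explain it. Below the first threshold, the prior number of active units can already exceed every power of $n$. When the failure comes, it is caused by prediction at extreme values of the auxiliary variables, while the fit to the sample is still consistent.

We have not treated $t$-distributed errors, unknown $\sigma$, other distributions of the auxiliary variables, or $\theta=\infty$. We also leave open the coverage at $\theta=3\sqrt2\,\pi$ and consistency at $\theta=6\pi$. Without (6), only the lower bound is proved. A unit with fan-in three or more has prior odds of order at most $M^{-1/3}$, which is too small for our proof of the upper bound.

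## APPENDIX

By rescaling, we take $\sigma=1$. Constants $c,C>0$ do not depend on $n$ or $M$, but may depend on other fixed parameters. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write w.h.p. for "with probability tending to one". Besides standard potential theory (Ransford 1995), we use three known facts.

**Fact 1** (Tropp 2012). If $X_j$ are independent centred symmetric $d\times d$ matrices with $\|X_j\|\le B$ and $\|\sum EX_j^2\|\le V$, then $P(\|\sum X_j\|\ge s)\le2d\exp\{-s^2/(2V+2Bs/3)\}$.

**Fact 2** (Erdős 1945). If at least $J$ of the real numbers $c_t$ satisfy $|c_t|\ge1$, then $P(|\sum\pm c_t|<1)\le CJ^{-1/2}$ for independent fair signs.

**Fact 3** (Bernstein's approximation theorem). If a function is holomorphic and bounded by $B$ within distance $r\le1$ of a fixed interval, then its Chebyshev truncation of degree $D$ has error at most $CBr^{-1}e^{-crD}$ on that interval.

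### Proof of Theorem 3.1

Let $\Pi^0$ be the prior under which the direct connections are present independently with odds $\lambda/2k$, and the $H_r$ are independent Poisson variables with means

$$\lambda_r=\omega M\binom{p+1}{r}\Big(\frac\lambda{2k}\Big)^{r+1}.$$

Given the counts, inputs and weights are drawn as under $\Pi$. We have $\lambda_1=k$, $\lambda_2=\lambda p/4$ and $\lambda_r=O(k^{2-r})$.

**Parts (a) and (b).** Given $I$ and the $H_r$, the number of structures is $\{M!/(M-H)!\}\prod_r\binom{p+1}r^{H_r}/H_r!$. Ignoring the labels of the units, we obtain

$$\frac{d\Pi}{d\Pi^0}=c_M\sqrt{4\pi k}\,\frac{e^{-2k}(2k)^m}{m!}\,1\{m\ge3\}\prod_{j<H}(1-j/M)_+ .$$

By Stirling's formula and $k^2/M\to0$, the factor after $c_M$ is bounded. It equals $e^{-Z^2}+o(1)$ when $Z=(m-2k)/(2\sqrt k)$ is bounded. Under $\Pi^0$, $Z=(H_1-k)/\sqrt k+o_p(1)$ is asymptotically standard normal and independent of the other counts. Hence $c_M\to\sqrt3$, and (a) follows. The central limit theorem for the single-input units gives (b). We have also shown that

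$$d\Pi/d\Pi^0\le C,\qquad d\Pi/d\Pi^0\ge c\ \text{ when }|m-2k|\le3\sqrt k. \tag{7}$$

**Part (c).** The functions $\gamma\mapsto\tanh(\gamma x_{t1})$ are linearly independent, as their poles nearest the origin show. So the matrix $\{K(x_t,x_{t'})\}$ is nonsingular.

Given the structure and inner weights, $g$ is Gaussian with some covariance $K^*$. Fix $x$ and $\eta>0$. By (7) and Chernoff's bound, $|K^*/k-K|\le\eta$ on $\{x,x_1,\dots,x_n\}$, except with prior probability $Ce^{-ck}$. The likelihood is bounded, the marginal likelihood is at least $ck^{-n/2}$, and the conditional posterior mean is $O(M)$. The exceptional set therefore contributes $o(1)$ to $\hat g(x)$. On its complement, the Gaussian regression formula differs from the interpolant by $O(\eta)+o(1)$. Let $\eta\to0$. ∎

### Lemmas for Theorem 4.1

Put $a=\frac12\log k$, so that $a^2=\{\kappa+o(1)\}\pi^2n\log n$. Until the last part of the Appendix, we assume

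$$a/(\log n)^A\to\infty\quad\text{for every }A. \tag{8}$$

This is automatic when $\theta>0$. Put $\Gamma=a^{2/3}$. Let $\mathcal H_1$ be the Hilbert space of odd functions

$$u(x)=e^a\sigma_\beta(p+1)^{-1/2}E\big[\varphi(\gamma)\tanh(\gamma x)1\{|\gamma|\le\Gamma\}\big],$$

with $\|u\|^2$ the least possible value of $E\varphi(\gamma)^2$. Let $\mathcal H$ consist of the sums $\sum_{i=0}^pu_i(x_i)$, with squared norm $\min\sum\|u_i\|^2$. Its reproducing kernel $\bar K$ is $kK$ with the expectation restricted to $|\gamma|\le\Gamma$. The constant 1 has norm at most $Ce^{-a}$.

We have $|\tanh z|\le2|z|/|\mathrm{Re}\,z|$, and $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$. So $u\in\mathcal H_1$ and $\|u\|\le1$ imply

$$|u(z)|\le Ce^a|z|/|\mathrm{Re}\,z|,\qquad |u(z)|\le Ce^a\ \text{ for }|\mathrm{Im}\,z|\le\pi/4\Gamma. \tag{9}$$

Let $\Omega(y_0)=\mathbb C\setminus\{iy:|y|\ge y_0\}$. The odd function $\xi(z)=z/(1+\sqrt{1+z^2})$ maps $\Omega(1)$ conformally onto the unit disc.

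**Lemma A.1** *Let $\phi$ be odd, holomorphic, and real for real arguments.*

(a) *Fix $y_0,\eta>0$. If $|\phi|\le1$ on $\Omega(y_0)$ and $0<\tau<1/2$, then some $u\in\mathcal H_1$ has $|u-\phi|\le C\tau$ on $[-1,1]$ and $\|u\|\le Ce^{-a}\tau^{-\eta}$.*

(b) *If $|\phi|\le n^2$ within distance $1/2\Gamma$ of $[-1,1]$, then some $u\in\mathcal H_1$ has both $\|u\|$ and $\sup_{[-1,1]}|u-\phi|$ at most $\exp(-a^{1/5})$.*

(c) *Let $u\in\mathcal H_1$, $\|u\|\le1$, $S\ge1$ and $3/4\le x^+\le1$. If $|u|\le S$ on $[-x^+,x^+]$, then $|u|\le CS$ within distance $a^{-1}\min\{\Gamma^{-1},(x^+-|x|)^{1/2}\}$ of any $x$ in that interval.*

**Proof: Part (a).** Put $r(s)=s/(1+s^2)$. The boundary value $\mathrm{Re}\,\phi(iy)$ from the right is even in $y$ and vanishes for $|y|<y_0$. Poisson's formula gives

$$\phi(x)=\frac2\pi\int_0^{1/y_0}r(\gamma x)\,\mathrm{Re}\,\phi(i/\gamma)\,\frac{d\gamma}\gamma.$$

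The partial fraction expansion of $\tanh$ is $\tanh(\pi s/2)=(4/\pi)\sum_{j\text{ odd}}j^{-1}r(s/j)$. Inverting it with the Möbius function $\mu$ gives

$$r(s)=\frac\pi4\sum_{j\text{ odd}}\frac{\mu(j)}j\tanh\frac{\pi s}{2j},$$

all sums being absolutely convergent. Discard $\gamma<\tau$ and $j>1/\tau$. With error $C\tau$, this represents $\phi$ as a mixture of the functions $\tanh(\gamma x)$. The signed mixing measure lives on a fixed bounded interval and has total variation at most $C\log^2(1/\tau)$.

Convolve this measure with a bounded, compactly supported kernel of order $J$ and bandwidth $\tau^{2/J}$. The additional error is at most $C\tau$, and the resulting density has $L^2$ norm at most $C\tau^{-1/J}\log^2(1/\tau)$. The normal density is bounded below on its support. Take $J>1/\eta$.

**Part (b).** Apply Fact 3 in the variable $\xi$, with $D=\lceil a^{0.9}\rceil$. This gives an odd polynomial in $\xi$ with error $o\{\exp(-a^{1/5})\}$. It is bounded by $n^2C^D$ on the unit disc. Now use (a), with $\tau=e^{-a/2}$ and $\eta=1$.

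**Part (c).** Apply the two-constants theorem between an interval and a level curve of its Green function, on which $|u|\le Ce^a$ by (9). For $|x|\le1/2$, use $[-x^+,x^+]$ and level $c/\Gamma$. For $x\ge1/2$, use $[1/4,x^+]$ and a small fixed level. In both cases, the Green function on the stated disc is at most $C/a$ times the level. Oddness covers $x\le-1/2$. ∎

Near the ends of the interval, we use the coordinate $v=n(1-z^2)/2$. It maps the right half-plane onto $\mathbb C\setminus[n/2,\infty)$. Fix an auxiliary variable $i\ge1$, and let $v_t$ correspond to $|x_{ti}|$. On $[0,2\log^4n]$, the sampled $v_t$ differ from a unit rate Poisson process by $o(1)$ in total variation.

Put $\ell=\sqrt{\log n}$. For positive parameters $R,b,Y$, and for $0\le s\le R$, define

$$\zeta(v)=\sqrt{R-v},\qquad \Theta=bY\arctan(\zeta/Y),\qquad G(v,s)=\log\Big|\frac{\zeta(v)+\zeta(s)}{\zeta(v)-\zeta(s)}\Big|.$$

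Here $G$ is the Green function of $\mathbb C\setminus[R,\infty)$. The bounded harmonic function $\mathrm{Re}\,\Theta$ has boundary value 0 on $[R,R+Y^2)$ and $\pi bY/2$ beyond that interval. For $0\le v\le R$ and $d=\sqrt{1-v/R}$, integration gives

$$\int_0^RG(v,s)\,ds=R\Big\{2d+(1-d^2)\log\frac{1+d}{1-d}\Big\}\in[2Rd,\,4Rd]. \tag{10}$$

**Lemma A.2** *Fix $\delta>0$. W.h.p., every $u\in\mathcal H_1$ with $\|u\|\le1$ and $\max_{t\le n}|u(x_{ti})|\le1$ satisfies $|u|\le n^{\kappa+\delta}$ on $[-1,1]$, and $|u(x)|\le n^\delta$ for $|x|\le1-Cn^{-1}\log n$.*

**Proof:** Take a small $\eta>0$, and put

$$\rho=1-6\eta,\qquad R=\frac{(\kappa+\eta)\log n}{2\rho^2},\qquad b=4\rho\sqrt R,\qquad Y^2=\frac n2-R.$$

We compare $\log|u|$ with a constrained potential of the kind used by Rakhmanov (1996),

$$W=\mathrm{Re}\,\Theta-\rho\int_0^RG(\cdot,s)\,ds.$$

This function is continuous on $\mathbb C\setminus[n/2,\infty)$, harmonic off $[0,n/2)$, and zero on $[R,n/2)$. By (10), $-o(1)\le W\le2\rho R$ on $[0,R]$. Hence $W\ge-o(1)$ everywhere.

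The Riesz measure of $W$ has density $\rho$ on $[0,R]$. At $v=R+y^2$, with $0<y<Y$, the jump of the normal derivative gives the density

$$\frac{2\rho}\pi\arctan\frac{\sqrt R}y+\frac{by}{2\pi(Y^2-y^2)}.$$

So the density is at most $1-5\eta$ on $[0,2\log^4n]$.

Let $S$ be the maximum of $|u|e^{-W}$ over $0\le z\le1$, attained at a point with coordinate $v^*$. Since $\eta$ is arbitrary, it suffices to prove $S\le n^{o(1)}$, and we may assume $S\ge1$.

The maximum principle gives $\mathrm{Re}\,\Theta\ge bY|\arg z|$ and $\int_0^R G\,ds\le4R$. Also, $\pi bY/2\ge a+c\sqrt{n\log n}$. By (9), $|u|\le e^W$ on the rays $|\arg z|=\pi/2-1/n$. The maximum principle now gives $|u|\le Se^W$ between these rays.

Suppose first that $v^*>\log^4n$. W.h.p., every point of $[0,1]$ lies within $2n^{-1}\log n$ of a sampled $|x_{ti}|$. Apply Lemma A.1(c) with $x^+=\sqrt{1-2R/n}$, followed by Cauchy's estimate. Over that distance from the maximizer, $u$ changes by at most $CS/\sqrt{\log n}$. Hence $S\le2$.

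Suppose next that $v^*\le\log^4n$. From each cell $[j\eta,(j+1-\eta)\eta]$, $j\ge0$, that contains a sampled $v_t$, retain one such point and call it a node. The nodes are $\eta^2$-separated. A Poisson process occupies each cell with probability at least $\eta(1-3\eta/2)$. By Hoeffding's inequality and a union bound, w.h.p. every subinterval of $[0,2\log^4n]$ of length $s\ge\eta\ell$ contains at least $(1-2\eta)s$ nodes.

Let $\Lambda(v)$ be the polynomial that interpolates $u$ at the $J$ nodes in the disc $|v-v^*|\le\ell$. On this disc, Lagrange's formula gives

$$|\Lambda|\le\frac{(4\ell/\eta^2)^{J-1}}{(J-1)!}\le S_0:=e^{4\ell/\eta^2}.$$

If $S\ge4S_0$, then $|u-\Lambda|\le\frac32Se^W$ on the circle, while $|u-\Lambda|\ge\frac12Se^W$ at the centre. Let $A(s)$ be the Riesz mass, and $B(s)$ the number of nodes, within distance $s$ of $v^*$. Jensen's formula yields

$$-\log3\le\int_0^\ell\frac{A(s)-B(s)}s\,ds\le2\eta\ell-3\eta(1-\eta)\ell.$$

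The right side tends to $-\infty$, a contradiction. Thus $S\le4S_0=n^{o(1)}$. ∎

For a function or vector $h$, write

$$|h|_s^2=\sum_{t\le n}h(x_t)^2,\qquad Th=\frac1N\sum_{t>n}h(x_t),\qquad \bar wh=\frac{1-f}n\sum_{t\le n}h(x_t).$$

We identify $T$ and $\bar w$ with vectors in $\mathbb R^N$.

**Lemma A.3** *Let $\kappa,\delta>0$. W.h.p., there is a function $q\in\mathcal H$, depending only on the auxiliary variables, with $\|q\|\le e^{-\sqrt n}$, $|q|_s\le1$ and $|Tq|\ge n^{\kappa-1-\delta}$.*

**Proof:** Use the first auxiliary variable. For small $\eta>0$, take

$$R=\tfrac12(1-3\eta)\kappa\log n,\qquad b=4\sqrt R,\qquad Y^2=\tfrac12(1+3\eta)n-R.$$

Then $\pi bY/2\sim a\sqrt{1-9\eta^2}$. Define

$$F(v)=\frac{e^\Theta}{(1+\zeta)^4}\prod_{t\le n:\ v_t\le R-1}\frac{\zeta-\zeta(v_t)}{\zeta+\zeta(v_t)}.$$

It is holomorphic off $[R,\infty)$ and bounded by $e^{\pi bY/2}$. At $s\in[R,(1+2\eta)n/2]$, its upper and lower boundary values $F_\pm(s)$ are conjugate and have modulus $(1+s-R)^{-2}$. They are Hölder continuous there, with exponent $1/2$ and constant at most $Cn$.

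Let $\chi$ equal 1 up to $(1+\eta)n/2$, decrease linearly to 0 at $(1+2\eta)n/2$, and vanish afterwards. By the Plemelj formula,

$$\tilde F(v)=F(v)-\frac1\pi\int_R^\infty\frac{\chi(s)\,\mathrm{Im}\,F_+(s)}{s-v}\,ds$$

extends holomorphically to the complement of $[(1+\eta)n/2,\infty)$. The integral is $O(\log n)$ everywhere, and it is $O\{(1+|v-R|)^{-1}\log n\}$ on $[0,n/2]$. To see this, use Hölder continuity where $|s-\mathrm{Re}\,v|\le n^{-6}$, and the modulus of $F_+$ elsewhere.

Thus $\phi(z)=\xi(z)\tilde F(v(z))$ is odd, holomorphic and bounded by $e^{(1-4\eta^2)a}$ on $\Omega(\sqrt\eta)$. Apply Lemma A.1(a) with $\tau=e^{-a}$ and exponent $\eta^2$. With negligible error, it approximates $\phi$ by an element of $\mathcal H_1$ with norm at most $Ce^{-3\eta^2a}$.

At the sampled points, $F=0$ if $v_t\le R-1$, and $|F|\le e^b=n^{o(1)}$ if $R-1<v_t<R$. Therefore $|\phi(x_{t1})|\le n^{o(1)}(1+|v_t-R|)^{-1}$ for all $t\le n$. It follows that $|\phi|_s\le n^{o(1)}$ w.h.p.

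For $v\in[0,\ell]$, the sum of $G(v,v_t)$ over the sampled $v_t\le R$ has mean $\{2+o(1)\}R$, by (10), and variance $O(R)$. It exceeds $(2+\eta)R$ with probability $O(1/R)$. The unsampled points are independent of the sample, and their number in $[0,\ell]$ is of order $\ell=o(R)$. Since $\Theta=\{4+o(1)\}R$ on $[0,\ell]$, w.h.p. all of these points satisfy $|\phi(x_{t1})|\ge e^{(2-2\eta)R}$.

Given all the $|x_{t1}|$, the signs of the unsampled $x_{t1}$ are independent and fair. Fact 2 gives $N|T\phi|\ge e^{(2-2\eta)R}$ w.h.p. Divide the approximant by $n^{\delta/2}$, and take $\eta$ small. ∎

We next record a standard stability property (compare Cohen, Davenport and Leviatan 2013). Suppose that a nonrandom linear space $V$ satisfies $\sup\phi^2\le D\,E\phi(x_1)^2$ for all $\phi\in V$, where $x_1$ is the first auxiliary vector and $D\le Cn^{0.9}$. Then $\dim V\le D$, and w.h.p. every $\phi\in V$ satisfies

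$$E\phi(x_1)^2\le2|\phi|_s^2/n,\qquad |(T-\bar w)\phi|\le n^{-1}\sqrt D\,(\log n)\,|\phi|_s. \tag{11}$$

The first inequality is Fact 1 for the Gram matrix. For the second, an orthonormal basis $\{e_j\}$ has $E\sum_j\{(T-\bar w)e_j\}^2\le CD/n$, and Markov's inequality applies.

Let $\mathcal P$ denote the polynomials whose degree is at most a fixed power of $\log n$. Put

$$\Delta=n^\delta(n^{\kappa-1}+n^{-0.55}).$$

**Lemma A.4** *W.h.p., $|(T-\bar w)h|\le\Delta$ for every $h=P+u$ with $P\in\mathcal P$, $\sup|P|\le n$, $u\in\mathcal H$, $\|u\|\le1$ and $|h|_s\le1$.*

**Proof:** Let $J=[-1+n^{-3/4},1-n^{-3/4}]$. For each $i\ge1$, average $P$ over the other coordinates in $J^{p-1}$ and take the odd part. By Lemma A.1(b), this polynomial can be moved into $u_i$ with negligible error. Move the constant $u_0(1)$ into $P$. We may thus write $h=P+\sum_{i\ge1}u_i(x_i)$, where $\|u_i\|\le2$ and $P$ is orthogonal in $L^2(J^p)$ to all odd functions of one coordinate.

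Put $B=2+\max_{i,\,t\le n}|u_i(x_{ti})|$. By Lemmas A.2 and A.1(c), $|u_i|\le CBn^{\kappa+1}$ within distance $n^{-0.88}$ of $J$. Cut $J$ into $2\lceil n^{0.9}\rceil$ equal intervals. Taylor expansion approximates $u_i$ on $J$, to within $Bn^{-2}$, by an odd piecewise polynomial $\tilde u_i$ of fixed degree.

The summands of $\phi=1_{J^p}(P+\sum\tilde u_i)$ are orthogonal. So (11) applies to the space of all functions of this form, with $D=Cn^{0.9}$. Its first inequality shows that $\sup|P|$ and $\sup_J|u_i|$ are at most $C(1+B/n)n^{-0.05}$.

W.h.p., no element of the population has two coordinates outside $J$. At a sampled element with $x_{ti}\notin J$, we can therefore bound $u_i$ by $|h|$ plus the other summands. This gives $B\le4+C(1+B/n)n^{-0.05}$, so $B\le5$.

By (11), the elements in $J^p$ contribute $O(n^{-0.55}\log n)$ to $(T-\bar w)h$. There are $O_p(n^{1/4})$ other elements. By Lemma A.2, they satisfy $|h|\le Cn^{\delta/2}$, apart from $O_p(\log n)$ of them, which satisfy $|h|\le Cn^{\kappa+\delta/2}$. Each has weight $O(1/n)$. ∎

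### Proof of Theorem 4.1

We condition on auxiliary variables for which the conclusions of the lemmas hold. Let $\Sigma$ be the identity plus the $N\times N$ matrix of $\bar K$, and let $\Sigma_s$ be its sample block. We use the kernel identity

$$[h]^2:=h'\Sigma_s^{-1}h=\min_{u\in\mathcal H}\big(\|u\|^2+|h-u|_s^2\big), \tag{12}$$

and its analogue for $\Sigma$. Write $\|\cdot\|_*$ for the norm dual to that of $\mathcal H$, and $|\cdot|$ for the Euclidean norm.

**The prediction weights.** Among vectors supported on the sample, let $w$ minimize

$$(T-w)'\Sigma(T-w)=|T|^2+|w|^2+\|T-w\|_*^2.$$

By duality and Lemma A.4, the minimum of $|\tilde w-\bar w|^2+\|T-\tilde w\|_*^2$ over such vectors $\tilde w$ is

$$\sup\big\{|(T-\bar w)u|^2:\|u\|^2+|u|_s^2\le1\big\}\le\Delta^2.$$

The two objectives differ by a constant and the term $2n^{-1}(1-f)(\tilde w-T)1$, whose modulus is at most $Ce^{-a}\|T-\tilde w\|_*$. Hence

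$$|w-\bar w|^2+\|T-w\|_*^2\le2\Delta^2. \tag{13}$$

**Reduction of the posterior.** Call a unit *ordinary* if it has fan-in one and $|\gamma|\le\Gamma$. Let $g_e$ be the rest of the network. Under $\Pi^0$ these two parts are independent, and the number of units in $g_e$ is Poisson with bounded mean.

Let $\psi_j\in\mathbb R^N$ be $\sigma_\beta$ times the activations of ordinary unit $j$. Integrating out the outer weights of these units gives the covariance $\Sigma^*=I+\sum_j\psi_j\psi_j'$, whose mean under $\Pi^0$ is $\Sigma$. By Lemma A.1(b) and (12), $\psi_j'\Sigma^{-1}\psi_j\le\tau:=\exp(-a^{1/5})$.

Let $\mathcal G$ be the event that

$$(1-2\tau^{1/4})\Sigma\preceq\Sigma^*\preceq(1+2\tau^{1/4})\Sigma$$

and that the absolute outer weights of $g_e$ sum to at most $n^3$. The number of ordinary units is within $k^{3/4}$ of its mean, except with probability $2e^{-c\sqrt k}$. Condition on this number, and apply Fact 1 to the centred matrices $\Sigma^{-1/2}\psi_j\psi_j'\Sigma^{-1/2}$. The probability of a deviation above $\tau^{1/4}$ is at most $2N\exp(-c\tau^{-1/2})$. An exponential moment bound for the outer weights and (7) now give $\Pi(\mathcal G^c)\le Ce^{-n^3}$.

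For a sample vector with $|y|\le n$, the likelihood is at most one and the marginal likelihood is at least $e^{-Cn^2}$. Also, $E_\Pi\sup g^2\le CM^2$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ has negligible posterior probability and contributes negligibly to $\hat g$.

On $\mathcal G$, replacing $\Sigma^*$ by $\Sigma$ changes the Gaussian log-likelihood negligibly. The prediction weights $w^*$ under $\Sigma^*$ satisfy

$$|w^*-w|^2\le C\tau^{1/4}(T-w)'\Sigma(T-w)$$

by Pythagoras' theorem, and this is negligible by (13). Let $\Pi_e$ be the marginal of $g_e$ under $\Pi(\cdot\cap\mathcal G)$. Let $\langle\cdot\rangle_y$ denote the average under the law proportional to $\exp(-[y-g_e]^2/2)\,d\Pi_e$. Uniformly in $|y|\le n$, we have shown that

$$T\hat g=wy+\langle(T-w)g_e\rangle_y+\text{negligible}. \tag{14}$$

The integrand in (14) is bounded by a power of $n$.

**Part (a).** Take $q$ from Lemma A.3. Both $[q]\le\|q\|$ and $(T-w)q$ are negligible. By (14), replacing the sample vector $y$ by $y+Uq$, with $0\le U\le1$, changes $T\hat g$ by $U\,Tq$ plus a negligible term, provided $|y|\le n-1$. This last condition holds w.h.p.

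Let $U$ be uniform on $[0,n^{-\delta}]$, independently of everything else. The probability that the shifted $T\hat g$ lies within $n^{\kappa-1-3\delta}$ of $N^{-1}\sum_{t>n}y_t$ is $o(1)$. Since $|q|_s\le1$, the shift changes the joint law of the responses by at most $n^{-\delta}$ in total variation. So the same conclusion holds without the shift. As $\delta$ is arbitrary, (a) follows.

**Part (b).** Put $h=g_e-g_0$ and $L=(\log n)^{p+2}$. The law in (14) is proportional to $e^{\mathcal L(h)}d\Pi_e$, where

$$\mathcal L(h)=\epsilon'\Sigma_s^{-1}h-[h]^2/2.$$

Since $\Sigma_s\succeq I$, we have $Ee^{\mathcal L(h)}\le1$.

The affine part of (6) has negligible norm $[\cdot]$, by Lemma A.1(b). Approximate the integrand in (6) by a polynomial of degree $C\log n$, and apply Carathéodory's theorem to its coefficients. This approximates the integral to within $Cn^{-3}$ by $O(\log^pn)$ units of fan-in two, with bounded inner weights and a bounded sum of absolute outer weights. Perturbing these weights by at most $n^{-3}$ and using (7), we get $\Pi_e([h]\le1)\ge e^{-L/2}$. Jensen's inequality on this set shows that, w.h.p.,

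$$\int e^{\mathcal L(h)}d\Pi_e\ge e^{-L}. \tag{15}$$

Outside a set of prior probability $Ce^{-cL^2}$, the inner weights of $g_e$ are at most $L$ in modulus and its absolute outer weights sum to at most $L^2$. By (15) and Markov's inequality, the excluded set has negligible posterior probability w.h.p.

On the remaining set, Fact 3 places $h$ within a negligible distance of the space $\mathcal P$ of polynomials of degree at most $L^3$. The supremum of $\epsilon'\Sigma_s^{-1}P$ over $P\in\mathcal P$ with $[P]\le1$ has second moment at most $\dim\mathcal P=n^{o(1)}$. Hence, w.h.p., $\mathcal L(h)\le-n^{2\delta}/4$ on this set whenever $[h]>n^\delta$. By (15), the event $[h]>n^\delta$ also has negligible posterior probability.

For the other $h$, (12) gives $h=u+r$ with $\|u\|\le n^\delta$ and $|r|_s\le n^\delta$. Lemma A.4 applies to $r/(2n^\delta)$, up to a negligible error. Together with (13), this gives

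$$(T-w)h=(T-w)u+(T-\bar w)r-(w-\bar w)r=O(n^\delta\Delta).$$

Finally, by (14),

$$\bar y_{\rm BNN}-\bar Y=(\bar w-T)\epsilon+(w-\bar w)\epsilon+\langle(T-w)h\rangle_y+\text{negligible}.$$

The first term is exactly $N\{0,(1-f)/n\}$. The second is $O_p(\Delta)$, because $w$ does not depend on $\epsilon$. This proves (b).

**Part (c).** The same reduction shows that, on the sample,

$$\hat g-g_0=(I-\Sigma_s^{-1})\epsilon+\Sigma_s^{-1}\langle h\rangle_y+\text{negligible}.$$

The second term has Euclidean norm $O_p(n^\delta)$. By Fact 3, each ordinary activation is within $1/k$ of a polynomial of degree $Ca\Gamma$ in one coordinate. So all but $O(a\Gamma)$ eigenvalues of $\Sigma_s-I$ have negligible sum. The first term therefore has expected squared norm $O(a\Gamma)=o(n)$.

**Parts (b) and (c) without (8).** By passing to subsequences, it remains to treat $n\le M\le\exp\{(\log n)^A\}$. We apply the contraction argument of part (b) to the whole network. Thus $h=g-g_0$, $\Pi$ replaces $\Pi_e$, and $I$ replaces $\Sigma_s$. We take $L\ge(\log M)^2$ to be a sufficiently large power of $\log n$.

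Under $\Pi^0$, the inner weights of all single-input units are w.h.p. at most $\log M$ in modulus. Given these weights, the sum of those units is a centred Gaussian vector on the sample, with covariance eigenvalues at most $CnM$. By Fact 3, all but $(\log n)^C$ of the eigenvalues have negligible sum. The vector therefore has norm at most one with probability at least $\exp\{-(\log n)^C\}$. Represent $g_0$ as before, now using direct connections for its affine part. By (7), $\Pi(|h|_s\le2)\ge e^{-L/2}$, and (15) follows.

By the Cauchy–Schwarz and Markov inequalities, a set of prior probability $O(e^{-cL^2})$ now contributes negligibly, w.h.p., to the posterior mean of one plus the sum of the absolute outer weights. We may thus restrict all weights to $[-L,L]$. As before, $h$ is then negligibly close to $\mathcal P$, and the event $|h|_s>n^\delta$ contributes negligibly. This gives (c). Applying (11) to $\mathcal P$ also gives $(T-\bar w)(\hat g-g_0)=O_p(n^{2\delta-1})$.

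Let $\alpha$ be the sum of the units whose only input is $x_0$. Given the structure and inner weights, its prior is $N(0,s^2)$ for some $s$. The event $\{s^2\ge1,\ |\alpha|\le s^2\}$ fails with prior probability at most $Ce^{-ck}$, and $k\ge cn^{1/3}$. When $s^2\ge1$, the derivative of the log-posterior in $\alpha$,

$$\sum_{t\le n}\{y_t-g(x_t)\}-\alpha/s^2,$$

has conditional posterior mean zero. Hence $\bar w(\hat g-g_0)=\bar w\epsilon+O_p(1/n)$, which gives (b). ∎
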